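# How Many Samples Is a Tensor Worth? Minimax Limits of Online CP/PARAFAC Decomposition with Sparse Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning the fixed incoherent factor of a stream of $n\times J\times J$ tensors whose other two Canonical Polyadic (CP) factors have density $\alpha$ and are redrawn at every step. The fibers of such a tensor are dependent. For this reason, the analysis of TensorNOODL by Rambhatla, Li and Haupt keeps only $J$ of the $J^2$ fibers and leaves sample efficiency open. We determine how far it can be improved, as measured by the minimax risk under Gaussian noise of variance $\sigma^2$. We prove a lower bound for all estimators, and online algorithms attain it up to a constant for overcomplete incoherent dictionaries. The risk jumps by a polynomial factor at $\sigma_c^2=\alpha J/(4\log(1/\alpha))$. Below this level, the dictionary can be learned at the same rate as if the sparse factors were known. Above it, one tensor carries the information of $(1+o(1))J^2(1+6\alpha^2J+6\alpha^4J^2)$ independent fibers, which can far exceed the number of fibers it contains.

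## 1 Introduction

A CP decomposition writes a 3-way tensor as a sum of rank-one terms. Rambhatla, Li and Haupt (2020) study a stream of tensors
$$\underline Z^{(t)}=\sum_{i=1}^m a_i\circ b_i^{(t)}\circ c_i^{(t)}\in\mathbb R^{n\times J\times K}.\tag{1}$$
The *dictionary* $A=[a_1,\dots,a_m]$ is fixed and incoherent, while the other two factors are sparse and fresh at each step. Their algorithm, TensorNOODL, treats each mode-1 fiber as a dictionary learning sample and converges linearly from a warm start.

Fibers in the same row or column share random coefficients. The analyzed dictionary update therefore uses only the $\min(J,K)$ diagonal fibers, which are independent, and the authors name better sample efficiency as future work. One might expect that the best possible outcome is to make all $JK$ fibers count as independent samples. We show that the true limit can be much higher, and we compute it.

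**Model Justification.** Without noise, the error of TensorNOODL decays geometrically, so there is no statistical error rate by which to price a sample. We therefore add Gaussian noise to (1), as is standard in minimax studies of dictionary learning. We take $J=K$, equal densities and Rademacher non-zero values, as in the synthetic experiments of Rambhatla et al.

### 1.1 Overview of the results

The limit is governed by an *untangling* problem: estimate one sparse matrix $bc^\top$ from a noisy copy. The information that a tensor carries about rotations of $A$ is proportional to the amount by which the best untangler beats the best linear one.

At high noise, this difference is a polynomially small fraction of either error. The main challenges are a) to find its exact asymptotics all the way down to the critical noise level, and b) to attain the resulting bound, without bias, when the dictionary is overcomplete.

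### 1.2 Contributions

- **A tight lower bound.** After $T$ tensors, every estimator has worst-case squared error per column at least of order $\min\{\epsilon_0^2,\ n/(T\mathcal I)\}$. Here $\epsilon_0$ is the initialization radius and $\mathcal I$ is the information per tensor. Online algorithms match this on both sides of the critical level.
- **The exact value of a tensor.** We evaluate $\mathcal I$ up to a factor $1+o(1)$; see Table 1. It drops by a factor larger than $J$ at $\sigma_c$.
- **The dependence helps.** Above $\sigma_c$, a polynomial-time algorithm beats every estimator that receives the same number of *independent* fibers, by a factor of order $(1+\alpha^2J)^2$.

**Table 1.** Information in one tensor, in units of one independent fiber. Here $\lambda=\alpha^2J$.

| Data used | Noise level | Value |
|---|---|---|
| Diagonal fibers (Rambhatla et al.) | any | $J$ |
| Whole tensor (this work) | any | at least $J^2$ |
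| Whole tensor (this work) | $1\ll\sigma^2\le(1-\varepsilon)\sigma_c^2$ | $(6+o(1))J^2\sigma^6/\alpha^2$ |
| Whole tensor (this work) | $\sigma^2\ge(1+\varepsilon)\sigma_c^2$ | $(1+o(1))J^2(1+6\lambda+6\lambda^2)$ |

### 1.3 Related works

**Dictionary Learning.** Jung, Eldar and Görtz (2016) prove minimax lower bounds for independent samples by revealing the coefficients or their supports. Shakeri, Bajwa and Sarwate (2018) treat Kronecker-structured dictionaries, and Peng (2026) treats nearly coincident atoms in fixed dimension. In our model, revealing the coefficients loses a factor of at least $J$ above $\sigma_c$.

Cramér–Rao bounds for independent component analysis are classical (Tichavský, Koldovský and Oja, 2006). Their form for dependent samples, and the principle that dependence can help, are also known (Adalı, Anderson and Fu, 2014). The score calculation in Lemma 1 is of this type. Our contributions are the evaluation of the bound and the matching finite-sample guarantees.

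**Estimation at High Noise.** In fixed dimension, the first informative moment determines the rate as $\sigma\to\infty$ (Bandeira, Niles-Weed and Rigollet, 2020). Such expansions do not say at which noise level this behavior begins. Romanov, Bendory and Ordentlich (2021) find a transition analogous to ours in multi-reference alignment.

Our $\sigma_c$ is the rectangular version of the all-or-nothing threshold for sparse spiked matrices (Barbier, Macris and Rush, 2020; Niles-Weed and Zadik, 2020). Those results show that the advantage of the optimal estimator is $o(1)$ beyond the threshold, whereas we need its exact size. We combine their conditional second moment method, which goes back to Banks et al. (2018) and Perry, Wein and Bandeira (2020), with a Gaussian form of an inequality of Lions and Villani (1995).

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and moment tensors, spectral for matrices, and $L^2$ of the standard Gaussian measure for functions. The degree-$k$ Hermite component of a function $F$ is $F_k$. We write $\iota=\sqrt{-1}$, and $w,w',g$ for standard Gaussian vectors. Constants $c,C>0$ may depend on the fixed parameters $\theta,\varepsilon,M$ below. See also Appendix A.

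## 2 Problem Formulation

Let $b,c\in\mathbb R^J$ have independent entries, equal to $\pm1$ with probability $\alpha/2$ each and to $0$ otherwise. Put
$$x=\operatorname{vec}(bc^\top)\in\mathbb R^p,\quad p=J^2,\quad d=\alpha J,\quad\lambda=\alpha^2J,\quad \ell=\log\frac1\alpha,\quad\sigma_c^2=\frac d{4\ell}.$$
After mode-1 unfolding, we observe $T$ independent copies of
$$Z=AX+\sigma W\in\mathbb R^{n\times p}.\tag{2}$$
The rows $x_1,\dots,x_m$ of $X$ are independent copies of $x$, and $W$ is an independent standard Gaussian matrix. An estimator $\hat A$ is any function of the data and of an initialization $A^{(0)}$. The minimax risk is
$$R_T=\inf_{\hat A}\ \sup_{A,A^{(0)}}\ \frac1m\,\mathbb E\|\hat A-A\|_F^2,$$
where the pairs $(A,A^{(0)})$ satisfy A.1 and A.2 of Section 4.

Now let $y=x+\sigma w$ and $v=\alpha^2+\sigma^2$. The errors of the optimal and the optimal linear untangler are
$$\mathrm{MMSE}=\mathbb E\|x-\mathbb E[x\mid y]\|^2,\qquad \mathrm{LMMSE}=p\alpha^2\sigma^2/v.$$

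**Definition 1 (Information per tensor).**
$$\mathcal I=\frac{p\alpha^2}{\sigma^2}\Big(1-\frac{\mathrm{MMSE}}{\mathrm{LMMSE}}\Big).$$
We write $\mathcal I_1$ for the same quantity for one fiber, that is, with $J=1$ and the same $\alpha,\sigma$.

## 3 Algorithm

The following online algorithm shows that the lower bound is tight. It keeps its iterate $U=[u_1,\dots,u_m]$ in the convex set
$$\mathcal K=\{U:\ \|U\|\le M,\ \ \|u_i-a_i^{(0)}\|\le\epsilon_0\text{ for all }i\},$$
where $M$ bounds $\|A\|$. It starts at the Frobenius projection of $A^{(0)}$ on $\mathcal K$, and repeats three stages on fresh data.

**I. Normalize.** Set $\bar u_i=u_i/\|u_i\|$ and $\Pi_i=I-\bar u_i\bar u_i^\top$.

**II. Form a proposal $\Phi=[\Phi_1,\dots,\Phi_m]$** by one of two rules.

*Rectangle rule (high noise).* Let $\kappa$ be the fourth cumulant tensor of $x$. Take two tensors, set $\tilde Z=Z+\iota Z'$ and $y_i=\tilde Z^\top\bar u_i$, and put
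$$\Phi_i=\frac{\operatorname{Re}\big[\tilde Z\,\kappa(y_i,y_i,y_i,\cdot)\big]}{2\|\kappa\|^2}-\sum_{j\ne i}\langle\bar u_i,u_j\rangle^3u_j.\tag{3}$$
This adapts the kurtosis iteration of Hyvärinen and Oja (1997). The bias correction is in the spirit of Anandkumar, Ge and Janzamin (2014).

*Untangling rule (low noise).* Let $\sigma_-^2=(1-\varepsilon)\sigma_c^2\ge\sigma^2$. Let $\mathcal X$ be the set of values of $x$ for which both supports have size within $d^{2/3}$ of $d$. Let $\psi$ be the posterior mean at noise level $\sigma_-$, with prior the law of $x$ conditioned on $\mathcal X$. Define the known functions
$$h_j(r)=d^{-2}\,\mathbb E\Big\langle x_j,\psi\Big(\sum_kr_kx_k+\sigma_-w\Big)\Big\rangle,\qquad r\in\mathbb R^m.$$
Using fresh noise $w_i$, set $y_i=Z^\top\bar u_i+(\sigma_-^2-\sigma^2)^{1/2}w_i$, and put
$$\Phi_i=\bar u_i+\Pi_i\Big[d^{-2}Z\psi(y_i)-\sum_{j\ne i}h_j(U^\top\bar u_i)\,u_j\Big].\tag{4}$$

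**III. Update.** Replace $U$ by the projection of $(1-\eta)U+\eta\Phi$ on $\mathcal K$. Use $\eta=1$ for the first half of the updates, and then $\eta=4/(k+4)$ for $k=0,1,\dots$

**Runtime.** The rectangle rule takes polynomial time and does not need to know $\sigma$. We make no efficiency claim for the untangling rule.

## 4 Main Result

**Analyzing the Khatri–Rao Dependence.** The entries of $bc^\top$ are uncorrelated, so their dependence first appears at order four. A fourth moment vanishes unless every row and column is used an even number of times. Hence the non-zero entries of $\kappa$ are as follows.

| Four cells | Cumulant | Ordered tuples |
|---|---|---|
| One cell four times | $\alpha^2(1-3\alpha^2)$ | $J^2$ |
| Two cells of a row or column, twice each | $\alpha^3(1-\alpha)$ | $6J^2(J-1)$ |
| The corners of a rectangle | $\alpha^4$ | $6J^2(J-1)^2$ |

Independent fibers would contribute only the first line. Summing squares gives
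$$\|\kappa\|^2=\lambda^2\big[(1-3\alpha^2)^2+6(J-1)\alpha^2(1-\alpha)^2+6(J-1)^2\alpha^4\big].\tag{5}$$

**Model Assumptions.** Fix $M$ and $\theta>0$, and let $J\to\infty$. Below, $C_0$ is a sufficiently large absolute constant.

- **A.1** The columns of $A$ are unit vectors, $\|A\|\le M$, and $|\langle a_i,a_j\rangle|\le\mu/\sqrt n$ for $i\ne j$. Here $n\le m\le J^2$, $M\ge C_0\sqrt{m/n}$ and $\mu\ge C_0\sqrt{\log m}$.
- **A.2** $\|a_i^{(0)}-a_i\|\le\epsilon_0$ for all $i$, and $\delta:=\max(\epsilon_0,\mu/\sqrt n)\to0$.
- **A.3** $J^{-1+\theta}\le\alpha\le J^{-\theta}$.

These allow the parameter ranges of Rambhatla et al. whenever $m\ge n$ and $J$ is polynomial in $n$.

**Theorem 1 (Main Result).** *Assume A.1–A.3 and fix $\varepsilon\in(0,1)$.*

*(a) Uniformly in $\sigma>0$,*
$$\mathcal I=(1+o(1))\begin{cases}d^2/\sigma^2,&\sigma^2\le(1-\varepsilon)\sigma_c^2,\\[4pt] \dfrac{\lambda^2(1+6\lambda+6\lambda^2)}{6\sigma^8},&\sigma^2\ge(1+\varepsilon)\sigma_c^2.\end{cases}$$
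*Moreover, $\mathcal I\ge J^2\mathcal I_1$ for every $\sigma$, and $\mathcal I_1=(1+o(1))\alpha^4/(6\sigma^8)$ if $\sigma\to\infty$.*

*(b) For every $\sigma>0$ and $T\ge1$,*
$$R_T\ge c\min\Big\{\epsilon_0^2,\ \frac n{T\mathcal I}\Big\}.$$

*(c) Suppose that $\sigma$ lies in either range of (a), that $\sigma^2\ge\alpha^2+1/J$, and that $T\ge6\log J$. For large $J$, the algorithm of Section 3 has worst-case risk at most $C\min\{\epsilon_0^2,\ n/(T\mathcal I)\}$.*

*(d) If $\sigma\to\infty$, the minimax risk given $N\ge2$ independent fibers is of order $\min\{\epsilon_0^2,\ n/(N\mathcal I_1)\}$.*

**Discussion.** The first value in (a) is the information available when $X$ is known. At $\sigma_c$, the ratio of the two values is of order
$$\frac J{\alpha\ell^3}\Big(\frac d{1+\lambda}\Big)^2\gg J.$$
Thus an arbitrarily small fixed percentage of extra noise can multiply the number of tensors needed by more than $J$.

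Part (d) applies to every method whose dictionary estimate depends only on diagonal fibers, including the analyzed form of TensorNOODL. Above $\sigma_c$, all such methods need of order $J(1+\lambda)^2$ times as many tensors as the rectangle rule.

## 5 A Worked Example

The theorem of Rambhatla et al. assumes $J=\Omega(ms^2)$, where $s\asymp\alpha^2m$ is the sparsity of a fiber. This forces $\lambda=\Omega(s^3)$. So in their regime, almost all of the high-noise information comes from rectangles.

For instance, take $m=n$, $\alpha=n^{-1/3}$ and $J=n^{5/3}$. A tensor has $n^{10/3}$ fibers, of which $n^{5/3}$ are diagonal. Above $\sigma_c$, it is worth $(6+o(1))n^{16/3}$ independent fibers. The jump at $\sigma_c$ is $n^{8/3}$, up to logarithmic factors.

## 6 Discussion

**Summary.** We determined the minimax rate for the shared factor of a noisy stream of sparse CP tensors, the location of its discontinuity, and the exchange rate between tensors and independent fibers.

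**Limitations and Future Work.** The lower bound vanishes as $\sigma\to0$, so it does not conflict with noiseless exact recovery. We do not evaluate $\mathcal I$ inside the critical window, or treat unbalanced modes. We also leave open which rates are attainable efficiently below $\sigma_c$. Hardness results for sparse submatrices (Ma and Wu, 2015) suggest a computational gap when $1+\lambda\ll\sigma^2<\sigma_c^2$.

**Conclusions.** Reducing the tensor problem to independent dictionary learning samples can lose a polynomial factor under noise, even if no fiber is discarded. Optimal methods must then use the dependence between fibers.

## Navigating Supplementary Material

Appendix A collects notation. Appendix B derives Theorem 1 from a sequence of lemmas, which are proved in Appendix C. Appendix D states the standard facts we use.

## A Summary of Notation

| Symbol | Definition |
|---|---|
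| $d_+$ | $d+d^{2/3}$, so that $\Vert x\Vert\le d_+\le2d$ on $\mathcal X$ |
| $\sigma_-^2,\ \sigma_+^2$ | $(1-\varepsilon)\sigma_c^2$ and $(1+\varepsilon/2)\sigma_c^2$ |
| $\zeta$ | $(1+\lambda)/\sigma_c^2=4\ell(1/d+\alpha)$, which is at most $J^{-\theta/2}$ for large $J$ |
| $L$ | density of $y/\sqrt v$ relative to the standard Gaussian |
| $\mathcal D(F)$ | $\mathbb E[\Vert\nabla F(g)\Vert^2/F(g)]$ |
| $[\,\cdot\,]_y$ | average over $x'\in\mathcal X$ under the posterior that defines $\psi(y)$ |

## B Proof of Theorem 1

**Reduce to untangling.** The hard instances rotate an orthonormal block of the dictionary.

**Lemma 1.** *For any $J\ge1$, $\mathcal I=\mathcal D(L)$. Suppose that $\epsilon_0\le1$ and that some dictionary satisfying A.1 has $q$ columns, each orthogonal to all other columns. Then*
$$R_T\ge\frac{q(q-1)(1-\epsilon_0^2/2)^2}{m\,(2T\mathcal I+\pi^2q/\epsilon_0^2)}.$$

Take $q=\lfloor n/2\rfloor$ coordinate vectors, together with $m-q$ independent uniform unit vectors in their orthogonal complement. With positive probability, this dictionary has norm $O(\sqrt{m/n})$ and coherence $O(\sqrt{(\log m)/n})$. It then satisfies A.1. This proves (b), and the case $J=1$ gives the lower bound in (d).

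**Evaluate the information.** Estimating each entry of $x$ separately shows that MMSE is at most $p$ times its one-fiber value. Hence $\mathcal I\ge J^2\mathcal I_1$. Below the threshold, we use the following lemma.

**Lemma 2.** *If $y=rx+\sigma_-w$, then $\mathbb E\big[\|x'-x\|^4\big]_y=o(d^4)$, uniformly for $|r-1|\le7\delta$.*

MMSE is increasing in $\sigma$. So for $\alpha\le\sigma\le\sigma_-$, Lemma 2 gives $\mathrm{MMSE}=o(d^2)$, while $\mathrm{LMMSE}\ge d^2/2$. For $\sigma\le\alpha$, rounding each entry to $\{0,\pm1\}$ gives $\mathrm{MMSE}\le8pe^{-1/(8\sigma^2)}=o(p\sigma^2)$, while $\mathrm{LMMSE}\ge p\sigma^2/2$. This proves the first case of (a).

Above the threshold, we show that $L_4$ accounts for essentially all of $\mathcal D(L)$. This takes a bound on the low Hermite degrees, a way to pass from Hermite norms to $\mathcal D$, and a bound on the high degrees.

**Lemma 3.** *For any $J\ge1$ and even $k\ge2$,*
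$$\|\mathbb Ex^{\otimes k}\|\le k^k\lambda(1+\lambda)^{k/2-1},\qquad\|L_k\|\le(2k)^k\lambda(1+\lambda)^{k/2-1}v^{-k/2}.$$
*Also, $L_k=0$ for odd $k$ and for $k=2$, and $\|L_4\|^2=\|\kappa\|^2/(24v^4)$.*

**Lemma 4.** *Consider a sequence of positive, bounded, smooth functions $F$ with bounded derivatives, in any dimensions. Suppose that $F_0\to1$ and $\|F_k\|\to0$ for $1\le k\le6$. Then $\mathcal D(F)\ge(4-o(1))\|F_4\|^2$. If also*
$$\sum_{k\ne0,4}k^2\|F_k\|^2=o(\|F_4\|^2),\tag{6}$$
*then $\mathcal D(F)\le(4+o(1))\|F_4\|^2$.*

**Lemma 5.** *Let $y_0=x+\sigma_+w$, and let $\mathcal G$ be the event*
$$x\in\mathcal X,\qquad\langle w,x\rangle\le\|x\|\log J,\qquad\|y_0\|^2\ge\sigma_+^2(p-2J\log J).$$
*Then $\Pr(\mathcal G^c)=J^{-\omega(1)}$. Moreover, the sub-probability law of $y_0/(\alpha^2+\sigma_+^2)^{1/2}$ on $\mathcal G$ has a density $F^0$, relative to the standard Gaussian, with $\|F^0\|^2\le20$ for large $J$.*

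These three lemmas yield the next one, which together with (5) completes (a).

**Lemma 6.** *Uniformly for $\sigma^2\ge(1+\varepsilon)\sigma_c^2$, we have $\mathcal I=(1+o(1))\|\kappa\|^2/(6\sigma^8)$. If $\sigma\to\infty$, then $\mathcal I_1=(1+o(1))\alpha^4/(6\sigma^8)$.*

**Attain the bound.** Call a rule *$V$-contractive* if, for every $U\in\mathcal K$,
$$\|\mathbb E\Phi-A\|_F\le\tfrac12\|U-A\|_F,\qquad\mathbb E\|\Phi-\mathbb E\Phi\|_F^2\le\tfrac14\|U-A\|_F^2+mV.$$

**Lemma 7.** *After $N$ updates with a $V$-contractive rule, the risk is at most $\min\{4\epsilon_0^2,\ C(2^{-N/2}\epsilon_0^2+V)/N\}$.*

**Lemma 8.** *For any $J\ge1$ with $\kappa\ne0$, and $\delta$ sufficiently small in terms of $M$, the rectangle rule is $V$-contractive with $V=Cn(\sigma^2+1+\lambda)^4/\|\kappa\|^2$.*

**Lemma 9.** *For large $J$, the untangling rule is $V$-contractive with $V=Cn(\sigma^2+\alpha^2+1/J)/d^2$.*

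Above the threshold, $\sigma^2\ge1+\lambda$. So part (a) gives $V\le Cn/\mathcal I$ in both ranges of (c). The term $2^{-N/2}\epsilon_0^2$ is $O(V)$ in both cases. For the rectangle rule, (5) gives $V\ge c$. For the untangling rule, $V\ge cJ^{-2}$ and $N=T\ge6\log J$. This proves (c). Lemma 8 with $J=1$ gives the upper bound in (d). ∎

## C Proof of Intermediate Results

### Proof of Lemma 1

Let $f$ be the density of $y$ and $\varphi=\nabla\log f$. Differentiating the Gaussian mixture gives $\varphi(y)=(\mathbb E[x\mid y]-y)/\sigma^2$. Hence
$$\varphi(y)+y/v=\sigma^{-2}\big(\mathbb E[x\mid y]-\alpha^2y/v\big).$$
By Pythagoras, the bracket has mean square $\mathrm{LMMSE}-\mathrm{MMSE}$. Since $\mathbb Eyy^\top=vI$ and $\mathbb E\varphi y^\top=-I$,
$$\mathcal D(L)=v\,\mathbb E\|\varphi+y/v\|^2=v\,\mathbb E\|\varphi\|^2-p=\mathcal I.\tag{7}$$

*The family.* Take the given dictionary as $A^{(0)}$, and let $Q$ hold its $q$ special columns. Replace $Q$ by $QO$, where $O=e^S$ and $S$ is skew-symmetric with $|S_{ij}|\le\beta:=\epsilon_0/\sqrt q$. This preserves the Gram matrix. It moves column $i$ by at most $\|Se_i\|\le\epsilon_0$. So A.1 and A.2 hold throughout the family.

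Fix $i<j$ and put $E=e_ie_j^\top-e_je_i^\top$. Writing $\partial$ for the derivative in $S_{ij}$,
$$\partial O=\int_0^1e^{uS}Ee^{(1-u)S}\,du.$$
The integrand has Frobenius norm $\sqrt2$. Its distance from $E$ is at most $u\|SE\|_F+(1-u)\|ES\|_F\le\sqrt2\epsilon_0$. Therefore
$$\|\partial O\|_F^2\le2,\qquad\langle\partial O,E\rangle\ge2-\epsilon_0^2.$$

*The score.* Only $Q^\top Z$ depends on $S$, and it is independent of the rest of $Z$. The rows $y_k$ of $O^\top Q^\top Z$ are independent with density $f$. With the skew matrix $\Omega=O^\top\partial O$, the score of one tensor is
$$-\sum_{k<l}\Omega_{kl}\big(\langle\varphi(y_k),y_l\rangle-\langle\varphi(y_l),y_k\rangle\big).$$
Each bracket is odd in both of its rows, so different brackets are uncorrelated. Each has variance $2v\mathbb E\|\varphi\|^2-2p=2\mathcal I$, by (7). The score therefore has variance $\mathcal I\|\Omega\|_F^2\le2\mathcal I$.

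*The bound.* We follow the van Trees argument (Gill and Levit, 1995). Give the $S_{ij}$ independent densities $\beta^{-1}\cos^2(\pi s/2\beta)$ on $[-\beta,\beta]$, which have Fisher information $\pi^2/\beta^2$. Let $\hat O$ be $Q^\top$ times the corresponding columns of $\hat A$. Let $P$ be the joint density of $S$ and the data. Integration by parts gives
$$\mathbb E\big[\langle\hat O-O,E\rangle\,\partial\log P\big]=\mathbb E\langle\partial O,E\rangle.$$
By Cauchy–Schwarz,
$$\mathbb E\langle\hat O-O,E\rangle^2\ge\frac{(2-\epsilon_0^2)^2}{2T\mathcal I+\pi^2q/\epsilon_0^2}.$$
Summed over $i<j$, the left side is at most $2\mathbb E\|\hat A-A\|_F^2$. ∎

### Proof of Lemma 2

By Chernoff's bound, $\Pr(x\notin\mathcal X)\le4e^{-d^{1/3}/3}$, so this event contributes negligibly. Fix $x\in\mathcal X$ and put $\Theta=d^2/\sigma_-^2=4d\ell/(1-\varepsilon)$.

Split $\mathcal X$ into $O(d^2)$ classes according to $\varrho=\langle x,x'\rangle/d_+^2\in[-1,1]$. For $x'$ in class $\varrho$, the two support overlaps with $x$ have product at least $|\varrho|d_+^2$. Their sum is thus at least $2\sqrt{|\varrho|}\,d_+$, so $x'$ uses at most $2d_+(1-\sqrt{|\varrho|})$ new indices. There are at most $e^{k\ell+O(d)}$ ways to choose $k\le2d_+$ new indices, and $e^{O(d)}$ ways to choose the retained indices and all signs. The class size $N_\varrho$ therefore satisfies
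$$\log N_\varrho\le\tfrac12(1-\varepsilon)\Theta\big(1-\sqrt{|\varrho|}\big)+o(\Theta).$$

Let $w^\perp$ be the part of $w$ orthogonal to $x$. With probability $1-o(1)$, the remaining part has norm at most $\log J$. Prior weights on $\mathcal X$ differ by factors $e^{o(\Theta)}$. So the log posterior odds of $x'$ against $x$ equal
$$-\Theta(1-\varrho)+G(x')+o(\Theta),\qquad G(x')=\langle w^\perp,x'\rangle/\sigma_-.$$
Here $G(x')$ is centered Gaussian with variance $\Theta(1-\varrho^2+o(1))$.

Take $\tau=1/(1+|\varrho|)\in[\frac12,1]$. By subadditivity of $t\mapsto t^\tau$, the sum over the class satisfies
$$\mathbb E\Big(\sum e^{G(x')}\Big)^\tau\le N_\varrho\,e^{\tau^2\Theta(1-\varrho^2)/2+o(\Theta)}.$$
Apply Markov's inequality at level $e^{-\sqrt d}$, and use $(1+|\varrho|)(1-\sqrt{|\varrho|})\le1-|\varrho|$. With probability $1-o(1)$, every class satisfies
$$\log\sum e^{G(x')}\le(1-\varepsilon/2)\Theta(1-|\varrho|)+o(\Theta).$$
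Class $\varrho$ then has posterior mass at most $\exp(-\varepsilon\Theta(1-\varrho)/2+o(\Theta))$. So the posterior concentrates on $\varrho=1-o(1)$, where $\|x'-x\|=o(d)$. Since $\|x'-x\|\le4d$ always, the lemma follows. ∎

### Proof of Lemma 3

For independent copies $b,b'$, we have $\|\mathbb Ex^{\otimes k}\|=\mathbb E\langle b,b'\rangle^k$. Expand the power according to the partition of $\{1,\dots,k\}$ induced by equal indices. Only partitions into even blocks contribute, and one with $j$ blocks contributes at most $\lambda^j$. There are at most $k^k$ partitions, and $1\le j\le k/2$. This gives the first bound.

The Hermite generating function of $y/\sqrt v$ is
$$\mathbb Ee^{\langle u,y\rangle/\sqrt v-\|u\|^2/2}=\mathbb Ee^{\langle u,\,x+\iota\alpha g\rangle/\sqrt v}.$$
Consequently,
$$\|L_k\|^2=\frac{\|\mathbb E(x+\iota\alpha g)^{\otimes k}\|^2}{k!\,v^k}.\tag{8}$$
The vector $x+\iota\alpha g$ is symmetric and has vanishing second moments, so its fourth moment is $\kappa$. For general $k$, expand the tensor power into $2^k$ terms. Bound each using the first estimate and $\|\mathbb E(\alpha g)^{\otimes2j}\|\le(2j-1)!!\,\lambda^j$, which follows from Wick's formula. ∎

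### Proof of Lemma 4

Expectations here are Gaussian. By Cauchy–Schwarz,
$$(4\|F_4\|^2)^2=\big(\mathbb E\langle\nabla F,\nabla F_4\rangle\big)^2\le\mathcal D(F)\,\mathbb E\big[F\|\nabla F_4\|^2\big].$$
The polynomial $\|\nabla F_4\|^2$ has degree six and mean $4\|F_4\|^2$. By hypercontractivity, its $L^2$ norm is at most 27 times its mean. The last expectation is therefore $(4+o(1))\|F_4\|^2$, which gives the lower bound.

For the upper bound, let $\mathcal NF=\sum_kkF_k$. Gaussian integration by parts gives
$$\mathbb E\frac{\|\nabla F\|^4}{F^2}=\mathbb E\,\frac{2\nabla^2F(\nabla F,\nabla F)-\|\nabla F\|^2\,\mathcal NF}{F}.$$
To justify this, first add a positive constant to $F$, and let it tend to zero at the end. Since $\mathbb E\|\nabla^2F\|_F^2\le\|\mathcal NF\|^2$, Cauchy–Schwarz yields the Lions–Villani type bound
$$\Big(\mathbb E\frac{\|\nabla F\|^4}{F^2}\Big)^{1/2}\le3\|\mathcal NF\|.$$
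Hence, for fixed $\eta\in(0,1)$,
$$\mathcal D(F)\le\frac{\mathbb E\|\nabla F\|^2}{1-\eta}+3\|\mathcal NF\|\,\Pr(F<1-\eta)^{1/2}.$$
By (6), $\mathbb E\|\nabla F\|^2=(4+o(1))\|F_4\|^2$ and $\|\mathcal NF\|=O(\|F_4\|)$. Apply Markov's inequality to $F_4^4$, using hypercontractivity, and to $(F-F_0-F_4)^2$. This gives
$$\Pr(F<1-\eta)=O_\eta(\|F_4\|^4)+o(\|F_4\|^2)=o(\|F_4\|^2).$$
Finally let $\eta\to0$. ∎

### Proof of Lemma 5

The probability estimate follows from the binomial, Gaussian and chi-square tail bounds.

*Change of reference measure.* Under the last condition of $\mathcal G$, the log ratio of the $N(0,\sigma_+^2I)$ density to the $N(0,(\alpha^2+\sigma_+^2)I)$ density is at most
$$\frac{p\alpha^2}{2\sigma_+^2}-\frac{\alpha^2(p-2J\log J)}{2(\alpha^2+\sigma_+^2)}\le\zeta^2+\zeta\log J=o(1).$$
So, at the cost of a factor 2, we may compute the second moment relative to $N(0,\sigma_+^2I)$ and drop that condition.

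For independent $x,x'$, put $\xi=x/\sigma_+$ and $\xi'=x'/\sigma_+$. We obtain $\|F^0\|^2\le2\,\mathbb E[\mathbf 1_{x,x'\in\mathcal X}K]$, where
$$K=\mathbb E_g\Big[e^{\langle g,\xi+\xi'\rangle-(\|\xi\|^2+\|\xi'\|^2)/2}\,\mathbf 1\{\langle g,\xi+\xi'\rangle\le B\}\Big]$$
and $B=\|\xi\|^2+\|\xi'\|^2+(\|\xi\|+\|\xi'\|)\log J$.

Let $\Theta=d_+^2/\sigma_+^2$. For $\tau\ge0$, bound the indicator by $e^{\tau(B-\langle g,\xi+\xi'\rangle)}$. This gives
$$\log K\le(1-\tau)^2\langle\xi,\xi'\rangle+\tau^2\Theta+2\tau\sqrt\Theta\log J.\tag{9}$$
Write $R=|\langle b,b'\rangle|$ and $R'=|\langle c,c'\rangle|$.

*Small overlaps.* If $R,R'\le\sigma_+^2$, take $\tau=0$ to get $K\le e^{(R^2+R'^2)/(2\sigma_+^2)}$. For $z\le\sigma_+^2$, Bernstein's inequality gives
$$\Pr(R\ge z)\le2e^{-z^2/(2\lambda+2z/3)}\le2e^{-z^2/\sigma_+^2}.$$
Integrating, $\mathbb E[e^{R^2/(2\sigma_+^2)};R\le\sigma_+^2]\le3$. As $R$ and $R'$ are independent, this case contributes at most 9.

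*Large overlaps.* Otherwise, the sum $H\sim\mathrm{Bin}(2J,\alpha^2)$ of the two support overlaps satisfies $H\ge R+R'>\sigma_+^2$. Put $\varrho=RR'/d_+^2$ and $\tau=\varrho/(1+\varrho)$. Then $(1-\tau)^2\varrho+\tau^2=\tau$ and $\tau\le\sqrt\varrho/2\le H/(4d_+)$. So (9) gives
$$\log K\le(1+o(1))\frac{Hd}{4\sigma_+^2}\le(1-\varepsilon/4)\ell H.$$
For $k>\sigma_+^2$, we have $\Pr(H=k)\le(2e\lambda/k)^k\le(8e\alpha\ell)^k$. This case contributes at most $\sum_{k\ge1}(8e\ell\alpha^{\varepsilon/4})^k=o(1)$. ∎

### Proof of Lemma 6

We truncate at a smaller noise level $\sigma_0$ and use the remaining noise to damp the high degrees.

If $\sigma^2\le2J^2$, take $\sigma_0=\sigma_+$ and the event $\mathcal G$ of Lemma 5. Otherwise, take $\sigma_0=J$ and let $\mathcal G$ be the sure event. Put $v_0=\alpha^2+\sigma_0^2$ and $z_0=(x+\sigma_0w)/\sqrt{v_0}$. Split the relative density of $z_0$ as $L^0=F^0+H^0$, according to $\mathcal G$ and $\mathcal G^c$. These functions are bounded, because $x$ is bounded and $\sigma_0^2<v_0$.

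In both cases $\|F^0\|^2\le20$. In the first this is Lemma 5. In the second,
$$\|L^0\|^2\le(1+\alpha^2/p)^{p/2}\,\mathbb Ee^{\langle x,x'\rangle/p}\le e^{3/2}.$$

We can write $y/\sqrt v$ as $z=\rho z_0+\sqrt{1-\rho^2}\,w'$, where $\rho^2=v_0/v\le1-c$. Correspondingly, $L=F+H$ with $L_k=\rho^kL_k^0$ and $F_k=\rho^kF_k^0$.

*The discarded part.* When $H\ne0$,
$$\nabla\log H(z)=\mathbb E\big[z-w'/\sqrt{1-\rho^2}\ \big|\ z,\mathcal G^c\big].$$
Jensen and Cauchy–Schwarz give $\mathcal D(H)\le Cp\Pr(\mathcal G^c)^{1/2}=J^{-\omega(1)}$. This is $o(\|L_4\|^2)$, since $\|L_4\|\ge J^{-O(1)}$ when $\sigma^2\le2J^2$.

*Low degrees.* Let $k_0=\lceil C_1\log J\rceil$, with $C_1$ chosen below. By (5), $\|\kappa\|\asymp\lambda(1+\lambda)$. Lemma 3 then gives $J^{-O(1)}\le\|L_4^0\|\le C\zeta^2$. For $6\le k\le2k_0$, it also gives
$$\|L_k^0\|\le C(2k)^k\zeta^{k/2-2}\|L_4^0\|\le C(4k_0\zeta^{1/6})^k\|L_4^0\|.\tag{10}$$
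Here $k_0\zeta^{1/6}\to0$. In particular, the part of $L^0$ of degree at most $2k_0$ has norm at most 2.

Let $P$ be a unit-norm polynomial of degree $k\le k_0$. Hypercontractivity gives
$$\mathbb EP(z_0)^2=\mathbb E[L^0(g)P(g)^2]\le2\cdot3^k.$$
By Cauchy–Schwarz,
$$\|H_k^0\|^2\le2\cdot3^{k_0}\Pr(\mathcal G^c).\tag{11}$$
This is $J^{-\omega(1)}$ in the first case and zero in the second.

*High degrees.* For $C_1$ large enough,
$$\sum_{k>k_0}k^2\|F_k\|^2\le20\rho^8\max_{k>k_0}k^2(1-c)^{k-4}=o(\rho^8\|L_4^0\|^2).\tag{12}$$

By (10)–(12), $F$ satisfies the hypotheses of Lemma 4, including (6), and $\|F_4\|=(1+o(1))\|L_4\|$. Pointwise Cauchy–Schwarz gives $\mathcal D(L)\le\mathcal D(F)+\mathcal D(H)$. So $\mathcal I\le(4+o(1))\|L_4\|^2$. The lower bound of Lemma 4 applies to $L$ directly. Since $4\|L_4\|^2=\|\kappa\|^2/(6v^4)$ and $v\sim\sigma^2$, the first claim follows.

For one fiber and even $k\ge2$,
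$$|\mathbb E(x+\iota\alpha g)^k|\le\alpha^k\mathbb E|g|^k+\alpha^2\mathbb E(1+|g|)^k\le2^{k+1}\alpha^2\sqrt{k!}.$$
By (8), $\|L_k\|\le2\alpha^2(2/\sigma)^k$, while $\|L_4\|^2\sim\alpha^4/(24\sigma^8)$. When $\sigma\to\infty$, both parts of Lemma 4 apply to $L$. ∎

### Proof of Lemma 7

Since $A\in\mathcal K$, projection does not increase the error, and the risk never exceeds $4\epsilon_0^2$. One update takes the risk $e$ to at most
$$(1-\eta/2)^2e+\eta^2(e/4+V)\le(1-\eta/2)e+\eta^2V.$$
After the first half, the risk is at most $e_*=2^{-\lfloor N/2\rfloor}\epsilon_0^2+2V$. After $k$ further steps, it is at most $(4e_*+16V)/(k+4)$. This follows by induction, using $(k+3)(k+5)\le(k+4)^2$. ∎

### Proof of Lemma 8

For $U\in\mathcal K$, we have $\|\bar u_i-a_i\|\le2\|u_i-a_i\|\le4\delta$ and $\|\bar U\|\le2M$, where $\bar U=[\bar u_1,\dots,\bar u_m]$. Consequently,
$$1-\langle\bar u_i,a_i\rangle\le4\delta\|u_i-a_i\|,\qquad A^\top\bar u_i,\ U^\top\bar u_i\in\mathcal R_i,\tag{13}$$
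where $\mathcal R_i=\{r:\|r-e_i\|_\infty\le7\delta,\ \|r\|\le M\}$.

*Mean.* The unconjugated second moments of $\tilde Z$ vanish. Its fourth moment thus equals its fourth cumulant, which is $2\sum_ja_j^{\otimes4}\otimes\kappa$. So the first term of (3) has mean $\sum_j\langle\bar u_i,a_j\rangle^3a_j$.

Let $G$ and $G'$ be the off-diagonal parts of $A^\top\bar U$ and $U^\top\bar U$. With entrywise cubes,
$$\mathbb E\Phi-A=A\operatorname{diag}\big(\langle\bar u_i,a_i\rangle^3-1\big)+A(G^{\circ3}-G'^{\circ3})+(A-U)G'^{\circ3}.$$
By (13), the first term has Frobenius norm at most $12\delta\|U-A\|_F$. The second has Frobenius norm at most $M\cdot3(7\delta)^2\cdot2M\|U-A\|_F$. The absolute row and column sums of $G'^{\circ3}$ are $O(\delta M^2)$, and hence so is its spectral norm. For small $\delta$, the total is at most $\frac12\|U-A\|_F$.

*Variance.* By polarization, it suffices to prove that, for every real unit vector $u$ and $y=\tilde Z^\top u$,
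$$\mathbb E|\kappa(y,y,y,y)|^2\le C\|\kappa\|^2(\sigma^2+1+\lambda)^4.\tag{14}$$
Write $y=s+\sigma(w+\iota w')$. Here $s=\sum_{j\le2m}r_jx_j$, with complex coefficients satisfying $\sum|r_j|^2\le2M^2$. Distinct monomials in $w+\iota w'$ are orthogonal, so
$$\mathbb E|\kappa(y,y,y,y)|^2\le C\sum_{k=0}^4\sigma^{8-2k}\,\mathbb E\|\kappa(s^{\otimes k},\cdot)\|^2\le C\|\kappa\|^2\sum_{k=0}^4\sigma^{8-2k}\big\|\mathbb E\,s^{\otimes k}\otimes\bar s^{\otimes k}\big\|.$$
Expand the last moment. Only tuples in which every index occurs an even number of times contribute. By Lemma 3, each has norm at most $C(1+\lambda)^k\prod|r_j|$. These products sum to at most $(2k-1)!!\,(2M^2)^k$. This proves (14). ∎

### Proof of Lemma 9

Fix $i$ and $r\in\mathcal R_i$. Write $S_u=\sum_ju_jx_j$ and $y=S_r+\sigma_-w$. Split $y=y_0+\Xi$, where $y_0=r_ix_i+\sigma_-w$.

*The other atoms barely change the posterior.* Put $\Gamma(x')=\langle\Xi,x'\rangle/\sigma_-^2$. We claim that
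$$\mathbb Ee^{\pm4\Gamma(x')}\le2\quad\text{for every fixed }x'=\operatorname{vec}(b'c'^\top)\in\mathcal X.\tag{15}$$
We have $\langle x_j,x'\rangle=RR'$, where $R=\langle b_j,b'\rangle$ and $R'=\langle c_j,c'\rangle$ are independent sums of at most $2d$ sparse signs. Thus $\mathbb ER^4\le12\lambda(1+\lambda)$.

Treating $|t|\le\ell/2$ and $|t|\ge\ell/2$ separately gives $1+\alpha(\cosh t-1)\le e^{2t^2/\ell}$. Hence $\mathbb Ee^{tR}\le e^{4dt^2/\ell}$. For $s=4|r_j|/\sigma_-^2=o(\ell/d)$, Gaussian linearization then gives
$$\mathbb Ee^{sR^2}\le(1-16ds/\ell)^{-1/2}\le2.$$
The same bounds hold for $R'$. By symmetry and $\cosh a\le1+a^2e^{|a|}/2$,
$$\mathbb Ee^{\pm sRR'}\le1+\frac{s^2}2\,\mathbb E\big[R^2e^{sR^2/2}\big]\,\mathbb E\big[R'^2e^{sR'^2/2}\big]\le1+Cr_j^2\zeta^2.$$
Multiplying over $j\ne i$ proves (15).

Let $F\ge0$ be any function of $x'$ and $X$. By Jensen's inequality,
$$[F]_y=\frac{[Fe^\Gamma]_{y_0}}{[e^\Gamma]_{y_0}}\le[Fe^\Gamma]_{y_0}[e^{-\Gamma}]_{y_0}.$$
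The posterior given $y_0$ is independent of $(x_j)_{j\ne i}$. So Hölder's inequality and (15) give
$$\mathbb E[F]_y\le2\big(\mathbb E[F^2]_{y_0}\big)^{1/2}.\tag{16}$$

First apply (16) to $F=\|x'-x_i\|^2$. By Lemma 2 and the bound $|\langle x_i,x'\rangle|\le4d^2$,
$$d^{-2}\langle x_i,\psi(y)\rangle\to1\quad\text{in }L^2.\tag{17}$$
Next let $u\perp e_i$ be a unit vector. For fixed $x'$, we have $\mathbb E\langle S_u,x'\rangle^4\le3\,\mathbb ER^4\,\mathbb ER'^4$. So (16) gives
$$\mathbb E\big[\langle S_u,x'\rangle^2\big]_y\le C\lambda(1+\lambda).\tag{18}$$
Both estimates are uniform over $\mathcal R_i$.

*Sensitivity of $h$.* Differentiating the posterior mean gives
$$u^\top\nabla h(r)\,u'=\frac{\mathbb E\operatorname{Cov}_y\big(\langle S_u,x'\rangle,\langle S_{u'},x'\rangle\big)}{\sigma_-^2d^2}.$$
Take a unit vector $u\perp e_i$ and apply (18). If $u'=e_i$, this derivative is $O(\zeta)$. If $u'\perp e_i$ is a unit vector, it is $O(\zeta/J)$, because $\lambda/d^2=1/J$. Hence $(h_j)_{j\ne i}$ is $O(\zeta)$-Lipschitz on the convex set $\mathcal R_i$. Also, $h_j(r)=0$ when $r_j=0$. So $|h_j(r)|\le C\zeta|r_j|/J$ for $j\ne i$.

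*Mean.* Let $H$ and $H'$ have zero diagonals and off-diagonal entries $H_{ji}=h_j(A^\top\bar u_i)$ and $H'_{ji}=h_j(U^\top\bar u_i)$. By (13) and the sensitivity bounds,
$$\|H-H'\|_F\le C\zeta\|U-A\|_F,\qquad\|H'\|_F\le C\zeta\sqrt m/J=o(1).$$
The noise $\Pi_iW$ is independent of $(X,y_i)$. Therefore
$$\mathbb E\Phi_i-a_i=(1-\langle\bar u_i,a_i\rangle)\bar u_i+\big(h_i(A^\top\bar u_i)-1\big)\Pi_ia_i+\Pi_i\big[A(H-H')+(A-U)H'\big]e_i.$$
Now use (13), (17) and $\|\Pi_ia_i\|\le\|u_i-a_i\|$. They give $\|\mathbb E\Phi-A\|_F=o(1)\|U-A\|_F$.

*Variance.* The random part of $\Phi_i$ is
$$d^{-2}\Pi_i\Big[a_i\langle x_i,\psi\rangle+\sum_{j\ne i}a_j\langle x_j,\psi\rangle+\sigma W\psi\Big].$$
By (17), the first term has variance $o(1)\|u_i-a_i\|^2$. By (18), the second has mean square at most
$$Cm\lambda(1+\lambda)/d^4=Cm(\alpha^2+1/J)/d^2.$$
The third has mean square at most $4n\sigma^2/d^2$. Since $m=\|A\|_F^2\le M^2n$, summing over $i$ completes the proof. ∎

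## D Additional Theoretical Results

**Hermite expansions** (Janson, 1997). Under the standard Gaussian measure in any dimension,
$$\mathbb E\|\nabla F\|^2=\sum_kk\|F_k\|^2,\qquad\mathbb E\|\nabla^2F\|_F^2=\sum_kk(k-1)\|F_k\|^2.$$
Also, $\mathcal NF(z)=\langle z,\nabla F(z)\rangle-\Delta F(z)$. Replacing a random vector $z_0$ by $\rho z_0+\sqrt{1-\rho^2}\,w'$ multiplies the degree-$k$ component of its relative density by $\rho^k$. Every polynomial $P$ of degree $k$ satisfies the hypercontractive bound $(\mathbb EP^4)^{1/4}\le3^{k/2}\|P\|$.

**Chi-square lower tail** (Laurent and Massart, 2000). For $t>0$,
$$\Pr(\chi_p^2\le p-2\sqrt{pt})\le e^{-t}.$$
The same bound holds for a non-central chi-square variable, which stochastically dominates the central one.
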